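\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bI}{\mathbf I}
\newcommand{\bx}{\mathbf x}
\newcommand{\E}{\mathrm E}
\newcommand{\rP}{\mathrm P}
\newcommand{\R}{\mathbb R}
\newcommand{\sP}{\mathsf P}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sm}{sm}
\DeclareMathOperator{\Ent}{Ent}

\title{\bf CLT for linear spectral statistics of $\bS^{-1}\bT$\\
after best subset selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

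\begin{document}
\maketitle

\begin{abstract}
The central limit theorem (CLT) for linear spectral statistics of
$\bS^{-1}\bT$ requires both the matrix $\bT$ and the sample behind the
covariance matrix $\bS$ to be fixed in advance. Robust estimation, optimal
subsampling and variable screening report instead the best value of such a
statistic over exponentially many subsets of the data. We prove a CLT for this
best value. The dimension $p$, the subset size $h$ and the sample size $n$ grow
proportionally, with $0<\lim p/n<\lim h/n<1$. The entries are real and i.i.d.,
with a bounded density and a finite eighth moment. The matrix $\bT$ is bounded,
possibly singular, and diagonal unless the fourth cumulant vanishes. The test
function is smooth, and the limiting covariance of two subsets is not an affine
function of their overlap. Then the maximum, centred at its median and not
rescaled, is asymptotically normal. Its variance is given explicitly by the
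solution of a zero-temperature Parisi problem, and is strictly smaller than the
variance for a fixed subset. The median is identified up to $o(\sqrt n)$. In
particular we obtain the limit law of the minimum covariance determinant in
proportional dimension. We also treat two problems of variable selection: the
log-pseudo-determinant of $\bS^{-1}\bT$ for the best diagonal projection $\bT$,
and the maximised two-sample likelihood ratio statistic under a common diagonal
covariance.
\end{abstract}

\section{Introduction}

A linear spectral statistic (LSS) of a matrix with eigenvalues $(\lambda_j)$ is a
sum $\sum_jf(\lambda_j)$. Most criteria of classical multivariate analysis have
this form, so their use in large dimension rests on CLTs for such sums. Jonsson
(1982) treated the moments of Wishart matrices. Bai and Silverstein (2004) covered
general sample covariance matrices, and Pan and Zhou (2008) relaxed their
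fourth-moment condition. Chatterjee (2009) gave an approach through Stein's
method. Zheng (2012) obtained the CLT for standard Fisher matrices. Zheng, Bai and
Yao (2013) proved it for $\bS^{-1}\bT$ with a non-random, possibly singular $\bT$,
which led to the CLT for general Fisher matrices (Zheng, Bai and Yao, 2017). Joint
limits for finitely many overlapping submatrices are due to Borodin (2014) and to
Dumitriu and Paquette (2018).

In all these results the observations and variables are chosen before the data are
seen. Often they are chosen by optimising the statistic itself. The minimum
covariance determinant (MCD) estimator of Rousseeuw (1985) keeps the $h$
observations whose covariance matrix has the smallest determinant. Optimal
subsampling minimises $\tr\bS^{-1}\bT$ over subsamples. When two covariance
matrices may differ on an unknown set of variables, one maximises the likelihood
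ratio statistic of Bai et al.\ (2009) over that set. For fixed $p$, the limit
theory of the MCD was developed by Butler, Davies and Jhun (1993) and Cator and
Lopuha\"a (2012), and its determinant is corrected by simulation in small samples
(Pison, Van Aelst and Willems, 2002). In large dimension, Cai, Jiang and Li (2021)
and Dong et al.\ (2026) study extreme eigenvalues over principal minors. Erba et
al.\ (2023) relate the largest average of a submatrix to a spin glass by methods
of physics. We know of no limit law for an LSS optimised over subsets of
proportional size.

Two questions arise: i) how far does selection move the statistic, and ii) how
does the selected value fluctuate? The first is a preliminary step, answered by
comparison with a Gaussian spin glass. That comparison has an error $o(\sqrt n)$,
whereas the fluctuations are of order one, so it does not answer the second.
For spin glasses themselves, CLTs were proved by Guerra and Toninelli (2002) at high
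temperature, by Chen, Dey and Panchenko (2017) at all temperatures, and by Chen,
Handschy and Lerman (2018) for the ground state. These concern Gaussian
Hamiltonians with even interactions, an external field and no constraint. Our
field is a non-Gaussian function of the data. It has interactions of odd as well
as even order, and the size of the subset is fixed.

In this paper we answer the second question, under the assumptions of
Section~\ref{sec:main}. What we transfer from the Gaussian model is the overlap
between the nearly optimal subsets of two correlated data sets. An error
$o(\sqrt n)$ does not affect this overlap, and we show that it determines the Stein
kernel of the maximum. The route from disorder chaos to a CLT is that of Chen, Dey
and Panchenko (2017) and Chen, Handschy and Lerman (2018). Auffinger and Chen
(2016) transferred chaos to spin glasses with non-Gaussian couplings. We need in
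addition a chaos theorem for constrained models with arbitrary perturbations, and
a control of the discrete derivatives of exponentially many LSS at once.

Section~\ref{sec:main} states the results. Section~\ref{sec:first} finds the size
of the selection effect, and Section~\ref{sec:clt} proves the CLT.

\section{Main results}\label{sec:main}

Let $\bx_1,\dots,\bx_n$ be $p$-dimensional observations. For
$J\subset\{1,\dots,n\}$ let $\bar\bx_J$ be the mean of $(\bx_j)_{j\in J}$, and put
\[
 \bS_J=\frac1{|J|}\sum_{j\in J}\bx_j\bx_j',\qquad
 \widehat\bS_J=\bS_J-\bar\bx_J\bar\bx_J',\qquad \bS=\bS_{\{1,\dots,n\}} .
\]
We use the following conditions.
\begin{description}
\item[Assumption 1] The $np$ components are real and i.i.d., with a fixed law of
mean $0$, variance $1$ and finite eighth moment. We write $\beta=\E x^4-3$.
\item[Assumption 1$^*$] Assumption 1 holds and the law has a bounded density.
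\item[Assumption 2] $\bT$ is non-random, non-negative definite and bounded in norm,
and its empirical spectral distribution converges to $H$. Either $\beta=0$ or
$\bT$ is diagonal.
\item[Assumption 3] $p/n\to y$ and $h/n\to\alpha$ with $0<y<\alpha<1$. We write
$\gamma=y/\alpha$.
\end{description}
The density only serves to keep all the matrices $\bS_J$ away from singularity. A
\emph{test function} is a real $C^5$ function on $[0,\infty)$, or on $(0,\infty)$
if $\|\bT^{-1}\|$ is bounded. We study
\[
 L_J(f)=\tr f(\bS_J^{-1}\bT),\qquad M_n(f)=\max_{|J|=h}L_J(f).
\]
Minima are obtained by changing the sign of $f$.

The limiting covariance of $L_J(f)$ and $L_{J'}(f)$ is a function $\xi_f$ of the
overlap $q(J,J')=|J\cap J'|/h$. For large $|z|$ let $\omega(z)\sim(1-\gamma)z$ solve
\[
 \frac1z=\frac1\omega+\gamma\int\frac{dH(\tau)}{\tau-\omega},
\]
and put
\[
 a(z_1,z_2)=\gamma\int
 \frac{\omega(z_1)\omega(z_2)\,dH(\tau)}{(\omega(z_1)-\tau)(\omega(z_2)-\tau)},
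 \qquad \kappa(x)=-2\log(1-x)+\beta x .
\]
For a polynomial $f$, integrating over large positively oriented circles,
\begin{equation}\label{xi}
 \xi_f(q)=-\frac1{4\pi^2}\oint\!\oint f'(z_1)f'(z_2)\,
 \kappa\big(q\,a(z_1,z_2)\big)\,dz_1dz_2,\qquad 0\le q\le1 .
\end{equation}
For a general test function, $\xi_f$ is the limit of \eqref{xi} along polynomials
tending to $f$ locally in $C^5$. We shall see that $\xi_f$ is a power series with
non-negative coefficients and that $\xi_f''(1)<\infty$.

Let $\xi$ be such a series, up to an additive constant, and suppose it is not
affine. Let $\mathcal U$ be the set of non-negative, non-decreasing,
right-continuous and integrable functions on $[0,1)$. For $m\in\mathcal U$ let
$\Phi=\Phi_m$ be the weak solution of
\begin{equation}\label{pde}
 \Phi_q+\tfrac12\xi''(q)\big(\Phi_{xx}+m(q)\Phi_x^2\big)=0,\qquad \Phi(1,x)=x_+ .
\end{equation}
With $\mathcal N$ a standard normal variable and $\lambda\in\R$, define
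\begin{equation}\label{parisi}
 \mathcal P(m,\lambda)=\frac1\alpha\E\,\Phi_m\big(0,\lambda+\sqrt{\xi'(0)}\,\mathcal N\big)
 -\lambda-\frac12\int_0^1q\,\xi''(q)m(q)\,dq,
\end{equation}
and $\sP=\sP(\xi,\alpha)=\inf\mathcal P$. This is a zero-temperature Parisi
functional of the kind introduced by Auffinger and Chen (2017) and, with a
constraint, by Jagannath and Sen (2021). Our first theorem locates the maximum.

\begin{thm}\label{thm1}
Let Assumptions 1$^*$, 2 and 3 hold, and let $f$ be a test function for which
$\xi=\xi_f$ is not affine. Then $\mathcal P$ has a minimiser $(m,\lambda)$, and
$q_0=\inf\{q:m(q)>0\}$ lies in $(\alpha,1)$. For any non-random $J_0$ of size $h$,
\[
 h^{-1/2}\{M_n(f)-L_{J_0}(f)\}\longrightarrow\sP(\xi,\alpha)
 \quad\text{in probability.}
\]
\end{thm}

The next theorem is the main result of the paper.

\begin{thm}\label{thm2}
Under the conditions of Theorem~\ref{thm1}, let $\mu_n$ be a median of $M_n(f)$.
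Then $M_n(f)-\mu_n$ converges in distribution to $N(0,\nu)$, where, for any
minimiser $(m,\lambda)$,
\begin{equation}\label{nu}
 \nu=\nu(\xi,\alpha)=\frac1\alpha
 \Var\Phi_m\big(q_0,\lambda+\sqrt{\xi'(q_0)}\,\mathcal N\big)+\xi(q_0)-q_0\xi'(q_0).
\end{equation}
Moreover $\xi(\alpha)<\nu<\xi(q_0)<\xi(1)$. Both theorems remain true, with the
same $\sP$ and $\nu$, when $\bS_J$ is replaced by $\widehat\bS_J$.
\end{thm}

Theorem~\ref{thm1} determines $\mu_n$ only up to $o(\sqrt n)$. We do not obtain an
expansion of $\mu_n$ to order one. The condition on $\xi$ excludes statistics such
as $\tr\bS_J$, whose maximum is a trimmed sum of independent variables. It holds
for the subsampling criterion $f(x)=-x$ whenever $H\neq\delta_0$. Indeed, with
$H_j=\int\tau^jdH(\tau)$, \eqref{xi} then gives
\[
 \xi(q)=\frac{\gamma qH_2}{(1-\gamma)^2}\Big(\frac2{1-\gamma q}+\beta\Big)
 +\frac{2\gamma^2q^2H_1^2}{(1-\gamma)^2(1-\gamma q)^2}.
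\]
The choice $\bT=\bI$, $f=\log$ gives the limit law of the MCD.

\begin{prop}\label{prop1}
Let Assumptions 1$^*$ and 3 hold. Suppose that
$\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\bx_j$, $j\le n$, are observed, with
$\boldsymbol\Sigma$ positive definite. Among the centred covariance matrices of $h$
of these observations, let $\widehat{\boldsymbol\Sigma}$ have the smallest
determinant. Put $\xi(q)=\kappa(\gamma q)$. There are constants $a_n$, free of
$(\boldsymbol\mu,\boldsymbol\Sigma)$, such that
\[
 \log\det\widehat{\boldsymbol\Sigma}-\log\det\boldsymbol\Sigma-a_n
 \Longrightarrow N\big(0,\nu(\xi,\alpha)\big),
\]
and $a_n=(p-h)\log(1-p/h)-p-\sqrt h\,\sP(\xi,\alpha)+o(\sqrt n)$.
\end{prop}

Variables may be selected instead of observations, and then no density is needed.

\begin{prop}\label{prop2}
Let Assumption 1 hold, $p/n\to y\in(0,1)$ and $h/p\to\alpha\in(0,1)$. Put
$\rho=\alpha y$. In each case below the maximum, centred at a median, converges in
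distribution to $N(0,\nu(\xi,\alpha))$.
\begin{enumerate}
\item The sum of the logarithms of the non-zero eigenvalues of $\bS^{-1}\bT$ is
maximised over all diagonal projections $\bT$ of rank $p-h$. Here
$\xi(q)=\kappa(\rho q)-2\kappa(\rho)+\kappa(y)$.
\item The observations form two fixed samples with covariance matrices
$\bS^{(1)},\bS^{(2)}$ and sizes $n_1+n_2=n$, where $n_i/n\to c_i>y$. The likelihood
ratio statistic
\[
 \log\det\bS_{II}-\frac{n_1}n\log\det\bS^{(1)}_{II}-\frac{n_2}n\log\det\bS^{(2)}_{II}
\]
is maximised over all sets $I$ of $h$ variables. Here
$\xi(q)=\sum_ic_i^2\kappa(\rho q/c_i)-\kappa(\rho q)$, which does not depend on
$\beta$.
\end{enumerate}
\end{prop}

\begin{rem}\label{rem}
The selected subset itself is unstable. Replace each entry by an independent copy
with a fixed probability $1-t>0$, however small. It follows from \eqref{chaos} below
that, with probability tending to one, the old and new optimal subsets have
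overlap less than $q_0<1$.
\end{rem}

\subsection{Relation between Theorem~\ref{thm2} and the CLT in Zheng, Bai and Yao (2013)}

In the notation of that paper, $\omega(z)=z(1+\gamma zs(z))$, where $s$ is the
limiting Stieltjes transform of $\bS_J^{-1}\bT$. Write $\omega_i=\omega(z_i)$.
Subtracting the equations for $\omega_1$ and $\omega_2$ gives
\[
 1-a(z_1,z_2)=\frac{\omega_1\omega_2(z_1-z_2)}{z_1z_2(\omega_1-\omega_2)} .
\]
For $\beta=0$, two integrations by parts on disjoint circles therefore yield
\[
 \xi_f(1)=-\frac1{2\pi^2}\oint\!\oint
 \frac{f(z_1)f(z_2)\,\omega'(z_1)\omega'(z_2)}{(\omega_1-\omega_2)^2}\,dz_1dz_2 .
\]
This is their variance for real data. Their martingale proof produces it from
$\int_0^1a(1-xa)^{-1}dx$, and $\xi_f(q)$ is obtained by stopping this integral at
$q$. For a fixed subset only the endpoint $\xi_f(1)$ matters. After selection the
whole function enters, and $\xi_f(1)$ overstates the variance.

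\section{Proof of Theorem~\ref{thm1}}\label{sec:first}

We prove both theorems for a general class of statistics. Let
$\bY=n^{-1/2}(\bx_1,\dots,\bx_n)$. The letter $k$ denotes a position in this matrix,
$E_k$ the corresponding matrix unit and $\partial_k$ the partial derivative. The
operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Constants $c,C,K$ do
not depend on $n$. The technical lemmas are collected in Section~\ref{sec:lem}.

\begin{defn}
A $C^4$ function $F:\R^{p\times n}\to\R$ is \emph{tame} if everywhere
\begin{equation}\label{tame}
 \|\nabla F\|\le K,\qquad
 |D^rF[A_1,\dots,A_r]|\le K\|A_1\|_F\|A_2\|_F\prod_{i\ge3}\|A_i\|\quad(r=2,3,4).
\end{equation}
A function is \emph{regular} if it is a sum of at most $K$ terms $F(\bY\Pi)$, where
$F$ is tame and even in each column, and $\Pi$ is an orthogonal projection of rank
at least $n-K$.

The \emph{units} are either the $N=n$ columns or the $N=p$ rows, and
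$h/N\to\alpha\in(0,1)$. A family $(F_I+F_0)$, indexed by the sets $I$ of $h$ units,
is \emph{admissible} if all $F_I$ and $F_0$ are regular, each $F_I$ is the same
symmetric function of the units in $I$, and $F_0$ is a symmetric function of all
units. It has \emph{covariance function} $\xi$, a continuous function, if
$\Cov(F_I+F_0,F_{I'}+F_0)-\xi(q(I,I'))\to0$ uniformly.
\end{defn}

By Lemmas~\ref{cut} and \ref{cov}, the family $(L_J(f))$ coincides, with probability
tending to one, with an admissible family of covariance function $\xi_f$. The same
holds with $\widehat\bS_J$. We therefore fix an admissible family whose covariance
function $\xi$ is a non-affine power series. Until Section~\ref{sec:stein} the term
$F_0$ plays no role, and we take $F_0=0$ and $\xi(0)=0$.

Truncate the entries at $n^{2/9}$ and standardise them again. In nuclear norm, the
removed part of $\bY$ has second moment at most $C(n^{3-28/9}+n^{1-4/3})$. The shift
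of the mean is $O(n^{-14/9})$ and the relative change of scale is $O(n^{-4/3})$.
Hence the total change of $\bY$ tends to zero in nuclear norm in $L^2$. Regular
functions are Lipschitz in that norm, so from now on we may assume
\begin{equation}\label{trunc}
 |x|\le2n^{2/9},\qquad \E x=0,\qquad\E x^2=1,\qquad \E x^8\le C .
\end{equation}

\subsection{Covariances under resampling}

For an array $\mathbf w$ with independent entries, let $\mathbf w^t$ be obtained by
keeping each entry with probability $t$ and otherwise replacing it by an independent
copy. Write the Hoeffding decomposition of $F_I$ over sets of entries. Let $c_{rd,n}$
be the total variance of the components that involve $d$ entries lying in exactly
$r$ units. By symmetry,
\[
 \Cov\big(F_I(\bY),F_{I'}(\bY^t)\big)
 =\sum_{d\ge r\ge1}c_{rd,n}\,t^d\binom{|I\cap I'|}r\Big/\binom hr .
\]
Lemma~\ref{basic} gives $\sum d^2c_{rd,n}\le C$. It suffices to prove our limits
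along a subsequence of any given subsequence, so we may suppose $c_{rd,n}\to c_{rd}$.
Then
\begin{equation}\label{xit}
 \Cov\big(F_I(\bY),F_{I'}(\bY^t)\big)=\xi_t(q(I,I'))+o(1),\qquad
 \xi_t(q)=\sum_{d\ge r\ge1}c_{rd}\,q^rt^d .
\end{equation}
This holds uniformly in $I,I',t$, and also after one differentiation in $t$. In
particular $\xi=\xi_1$ has non-negative coefficients and $\xi''(1)<\infty$.

Let $\mathbf w'$ be a further independent copy. For functions $U,V$ of the array, let
$\Delta_kU$ be the change of $U(\mathbf w)$ when $w_k$ is replaced by $w'_k$. Let
$\Delta^t_kV$ be the change of $V$ when its $k$th argument passes from $w_k$ to
$w_k'$, the other arguments being those of $\mathbf w^t$. The operator
$V\mapsto\E[V(\mathbf w^t)\mid\mathbf w]$ equals $\prod_k(t+(1-t)\E^{(k)})$, where
$\E^{(k)}$ integrates out $w_k$. Differentiating it gives
\begin{equation}\label{covid}
 \frac d{dt}\E[U(\mathbf w)V(\mathbf w^t)]=\frac12\sum_k\E[\Delta_kU\,\Delta_k^tV].
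\end{equation}
The integral of \eqref{covid} over $[0,1]$ is $\Cov(U,V)$. This is a form of the
covariance identity of Chatterjee (2008).

\subsection{Comparison with a Gaussian field}

For a vector $v=(v_a)$ put $\sm_\theta(v)=\theta^{-1}\log\sum_ae^{\theta v_a}$. Its
gradient is the Gibbs measure $\pi_a\propto e^{\theta v_a}$, and we write
$\pi(e)=\sum_a\pi_ae_a$. Put also $g_\theta(x)=x^2\min(1,\theta|x|)$.

\begin{thm}\label{comp}
Let $\mathbf w=(\bY^{(1)},\bY^{(2)})$ have i.i.d.\ entries in $\R^2$, both matrices
having the law of $\bY$. Let $V_a=F_a(\bY^{(1)})+F'_a(\bY^{(2)})$ be at most $e^{Cn}$
centred variables, with $F_a,F'_a$ regular. Let $(G_a)$ be a centred Gaussian vector
whose covariances differ from those of $(V_a)$ by $o(1)$, uniformly. Then for each
fixed $b>0$,
\[
 \E\sm_{b\sqrt n}(V)-\E\sm_{b\sqrt n}(G)=o(\sqrt n),\qquad
 \E\max V-\E\max G=o(\sqrt n),
\]
and $\Var\max V\le C$.
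\end{thm}

\begin{proof}
We interpolate as in Chatterjee (2005) and Nourdin, Peccati and Viens (2014). Let
$\theta=b\sqrt n$, take $G$ independent of $\mathbf w$, and let $\pi$ be the Gibbs
measure of $v=\sqrt s\,V+\sqrt{1-s}\,G$. For a matrix $A$ write
$\mathsf H[A]=\sum\pi_aA_{aa}-\sum\pi_a\pi_{a'}A_{aa'}$. Gaussian integration by
parts gives
\[
 \frac d{ds}\E\sm_\theta(v)=\frac1{2\sqrt s}\E\,\pi(V)-\frac\theta2\E\,\mathsf H[\Cov G].
\]
Put $d_k=\Delta_kV$, $e_k=\Delta_k^tV$ and $\pi^k=\pi+\Delta_k\pi$. By \eqref{covid},
\[
 \E\,\pi(V)=\frac12\int_0^1\sum_k\E[\pi^k(e_k)-\pi(e_k)]\,dt .
\]
By Lemma~\ref{taylor}, the bracket equals $\theta\sqrt s\,\mathsf H[d_ke_k']$ up to
$C\theta(\pi+\pi^k)(g_\theta(d_k)+g_\theta(e_k))$. Exchanging $w_k$ and $w_k'$
exchanges $\pi$ and $\pi^k$ and changes the signs of $d_k,e_k$. So $\pi^k$ may be
replaced by $\pi$ in the expected error. Since $\pi$ does not depend on $k$, the
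total error is at most
\[
 C\theta\,\E\max_a\sum_k\{g_\theta(d_{ka})+g_\theta(e_{ka})\}=o(\theta)
\]
by Lemma~\ref{incr}. By the same lemma, $\frac12\sum_kd_ke_k'$ is uniformly close to
its mean, and the integral of this mean over $t$ is $\Cov V$. The derivative is thus
$o(\theta/\sqrt s)$, which proves the first claim. The second follows from
$0\le\sm_\theta-\max\le C\sqrt n/b$. Finally, the Efron--Stein inequality gives
$\Var\max V\le\sum_k\E(\Delta_k\max V)_-^2\le\E\max_a\sum_kd_{ka}^2\le C$.
\end{proof}

From now on $(G_I)$ is the centred Gaussian field with covariance $\xi(q(I,I'))$.
To prove Theorem~\ref{thm1} we must study the minimisers of $\mathcal P$ and show that
\begin{equation}\label{gs}
 h^{-1/2}\E\max_IG_I\longrightarrow\sP .
\end{equation}

\subsection{The minimiser of $\mathcal P$}\label{sec:min}

With $s(q)=\frac12\int_q^1m\xi''$, we have
$\Phi(q,x)=\frac12x+\frac12\widetilde\Phi(q,x+s(q))+\frac14s(q)$, where
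$\widetilde\Phi$ solves \eqref{pde} with $m/2$ and terminal value $|x|$. In the time
variable $\xi'(q)$ this is the equation of the Sherrington--Kirkpatrick model. We may
therefore use the following facts from Chen, Handschy and Lerman (2018,
Proposition~2 and Lemmas~3,~4). The function $\Phi$ is continuous. Its
$x$-derivatives are continuous and bounded on $[0,q_1]\times\R$ for each $q_1<1$. For
$q<1$, $\Phi_x(q,\cdot)$ is strictly increasing, with values in $[0,1]$. Let
\[
 W_q=\sqrt{\xi'(0)}\,\mathcal N+\int_0^q\sqrt{\xi''}\,dB,\qquad
 Z_q=\lambda+W_q+\int_0^qm\xi''\,\Phi_x(r,Z_r)\,dr ,
\]
where $B$ is a Brownian motion, and let $(\cF_q)$ be the filtration of
$(\mathcal N,B)$. Then, along $Z$,
\begin{equation}\label{ito}
 d\Phi_x=\Phi_{xx}\,dW,\qquad d\Phi_{xx}=-m\xi''\Phi_{xx}^2\,dq+\Phi_{xxx}\,dW .
\end{equation}
The variable $Z_{1/2}$ has a density by Girsanov's theorem. Since the drift is
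non-decreasing, $Z_1$ is a strictly increasing function of $Z_{1/2}$ when the later
noise is fixed. Hence $Z_1\ne0$ a.s. Put $A^*=\{Z_1>0\}$. By convexity,
$\Phi_x(q,Z_q)\to1_{A^*}$ as $q\to1$, so $\Phi_x(q,Z_q)=\rP(A^*\mid\cF_q)$.

For an adapted control $v$ with values in $[0,1]$ let
$Z^v_q=\lambda+W_q+\int_0^qm\xi''v$. For any event $A$, It\^o's formula gives
\begin{equation}\label{verif}
\begin{split}
 \mathcal J(v,A)&:=\E\Big[1_AZ_1^v-\frac12\int_0^1m\xi''v^2\Big]\\
 &=\E\Phi(0,Z_0)-\frac12\E\int_0^1m\xi''\big(v-\Phi_x(q,Z^v_q)\big)^2dq
 -\E\big[(Z_1^v)_+-1_AZ_1^v\big].
\end{split}
\end{equation}
This also holds in any larger filtration in which $B$ is a Brownian motion. It
implies the stability property
\begin{equation}\label{stab}
 \mathcal J(v_j,A_j)\to\E\Phi(0,Z_0)\quad\Longrightarrow\quad
 \rP(A_j\triangle A^*)\to0 .
\end{equation}
Indeed, both deficits in \eqref{verif} then tend to zero. Gronwall's lemma on
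$[0,q_1]$ and the integrability of $m$ give $Z_1^{v_j}\to Z_1$ in $L^1$. Hence
$\E|Z_1|1_{A_j\triangle A^*}\to0$.

For fixed $A$ the best control is $\rP(A\mid\cF_q)$. With
$\Gamma_A(q)=\alpha^{-1}\E\,\rP(A\mid\cF_q)^2$, we obtain
$\mathcal P(m,\lambda)=\max_A\mathcal L(m,\lambda,A)$, where
\begin{equation}\label{lag}
 \mathcal L(m,\lambda,A)=\frac{\E1_AW_1}\alpha+\lambda\Big(\frac{\rP(A)}\alpha-1\Big)
 +\frac12\int_0^1m\xi''(\Gamma_A-q)\,dq .
\end{equation}
Representations of this type appear in Mourrat (2023). The function $\mathcal L$ is
affine in $(m,\lambda)$. By \eqref{stab}, the directional derivatives of $\mathcal P$
are those of $\mathcal L(\cdot,\cdot,A^*)$. So a minimiser of $\mathcal P$ over a
convex set also minimises $\mathcal L(\cdot,\cdot,A^*)$ over that set. Write
$\Gamma=\Gamma_{A^*}$ and $\Upsilon(q)=\int_q^1\xi''(r)(\Gamma(r)-r)\,dr$.

\medskip\noindent\emph{Existence.}
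Taking $A$ empty or full in \eqref{lag} shows that $\mathcal P$ is coercive in
$\lambda$ when $\int m$ is bounded. By Helly's theorem there is a minimiser under the
constraint $m\le j$. For it, $\rP(A^*)=\alpha$ and $dm$ is carried by the minimum
points of $\Upsilon$. Thus $\Gamma(1)=1$, and $\Gamma(q)=q$ for $dm$-almost every
$q\in(0,1)$.

We bound $\int m$ independently of $j$. The event $A=\{W_{\alpha/2}>z\}$ of
probability $\alpha$ gives $\frac12\int_{1/2}^1m\xi''(1-q)\le\mathcal P(0,0)$, so
$m(1/2)\le C$. For $q\le1/2$, \eqref{ito} gives
\[
 \E\Phi_{xx}(q,Z_q)\ge\alpha\int_q^1m\,d\Gamma
 \ge\alpha\int_{(1/2,1)}(1-\Gamma)\,dm=\alpha\int_{1/2}^1\{m(r)-m(1/2)\}\,dr .
\]
It also gives $\int_0^{1/2}\xi''\,\E\Phi_{xx}^2\le1$. Therefore
\begin{equation}\label{apriori}
 \int_0^1m\le C,
\end{equation}
where $C$ depends only on $\alpha$, an upper bound for $\xi'(1)$ and a lower bound for
$\xi'(1/2)-\xi'(0)$.

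Along a subsequence the constrained minimisers satisfy $\lambda_j\to\lambda$ and
$m_j\xi''dq\to m\xi''dq+c\,\delta_1$ weakly, with $m\in\mathcal U$. Each $\Gamma_A$ is
continuous and $\Gamma_A(1)=\rP(A)/\alpha$. Hence
$\mathcal L(m_j,\lambda_j,A)\to\mathcal L(m,\lambda+c/2,A)$ for every $A$. Since
$\mathcal P(m_j,\lambda_j)\to\sP$, the pair $(m,\lambda+c/2)$ is a global minimiser.
It satisfies \eqref{apriori}.

\medskip\noindent\emph{Properties.}
Fix any global minimiser $(m,\lambda)$. Since $\mathcal U$ is a cone,
\begin{equation}\label{opt}
 \rP(A^*)=\alpha,\qquad\Upsilon\ge0,\qquad\int\Upsilon\,dm=0,\qquad
 \sP=\alpha^{-1}\E1_{A^*}W_1 .
\end{equation}
If $m\equiv0$, then $1-\Gamma(q)\ge c\sqrt{1-q}$ near $1$, which contradicts
$\Upsilon\ge0$. So $q_0<1$ and $\Upsilon(q_0)=0$. As $\Gamma\ge\alpha$, the function
$\Upsilon$ decreases strictly on $[0,\alpha]$. Hence $q_0\ge\alpha$, and
$\Gamma(q_0)=q_0$ because $q_0$ is an interior minimum point.

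Put $\phi(x)=\Phi(q_0,\lambda+x)$. For centred jointly normal $U_1,U_2$ with variances
$\xi'(q_0)$ and covariance $s\in[0,\xi'(q_0)]$, let
\begin{equation}\label{varphi}
 \psi(s)=\alpha^{-1}\Cov(\phi(U_1),\phi(U_2)),\qquad
 \varphi(s)=\psi'(s)=\alpha^{-1}\E\,\phi'(U_1)\phi'(U_2).
\end{equation}
By the Hermite expansion, $\varphi$ has non-negative coefficients and
$\varphi(0)=\alpha$. It is strictly increasing and strictly convex, because $\phi'$
is bounded and not constant. On $[0,q_0]$ we have $\Gamma=\varphi\circ\xi'$, so
$q_0>\alpha$. If $\Gamma(q_1)\le q_1$ for some $q_1<q_0$, strict convexity would give
$\Upsilon(q_1)<0$. Thus
\begin{equation}\label{fix}
 q_0\ \text{is the only solution in $[0,q_0]$ of}\ \varphi(\xi'(q))=q .
\end{equation}

\subsection{The maximum of the Gaussian field}

\emph{Upper bound.} We prove it for two fields at once, since this will be needed
later. Let $\eta$ and $\xi-\eta$ have non-negative coefficients. Let $G,G'$ be two
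jointly Gaussian copies of the field with $\Cov(G_I,G'_{I'})=\eta(q(I,I'))$. For an
attainable overlap $u$ put
\[
 \mathcal E_n(u)=h^{-1/2}\,\E\max_{q(I,I')=u}(G_I+G'_{I'}).
\]
Let $c:[q_0,1]\to[0,1]$ be continuous and non-decreasing with $c(1)=u$. Suppose that
\[
 \Sigma(q)=\begin{pmatrix}\xi'(q)&\eta'(c(q))\\ \eta'(c(q))&\xi'(q)\end{pmatrix}
\]
is non-negative definite and non-decreasing. Let $\mathbf W=(W^1,W^2)$ be the
Gaussian martingale on $[q_0,1]$ with covariance $\Sigma$, and let
$\Psi_\ell(x_1,x_2)=\max(0,x_1,x_2,x_1+x_2+\ell)$. We claim that for all
$\ell\in\R$ and $\tilde m\in\mathcal U$,
\begin{equation}\label{gt}
 \mathcal E_n(u)\le\frac Nh\,\mathcal V-2\lambda-\ell u
 -\int_{q_0}^1\tilde m\,\{q\,d\xi'(q)+c(q)\,d\eta'(c(q))\},
\end{equation}
where, with a supremum over adapted controls $v$ in $[0,1]^2$,
\[
 \mathcal V=\sup_v\E\Big[\Psi_\ell\Big((\lambda,\lambda)'+\mathbf W_1
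 +\int_{q_0}^1\tilde m\,d\Sigma\,v\Big)-\frac12\int_{q_0}^1\tilde m\,v'd\Sigma\,v\Big].
\]
This is the bound of Guerra (2003) and Talagrand (2006) in our setting.

Its right side is continuous in $\tilde m\in L^1$. So we may take $\tilde m=m_l$ on
$[r_{l-1},r_l)$, with $q_0=r_0<\dots<r_L=1$ and $0<m_1<\dots<m_L$. Let $\mathcal R$
apply the maps $V\mapsto m_l^{-1}\log\E[e^{m_lV}\mid\cF_{r_{l-1}}]$ for $l=L,\dots,1$,
and then take the expectation. It\^o's formula on each step, as in \eqref{verif},
gives $\mathcal V=\mathcal R[\Psi_\ell(\lambda+W_1^1,\lambda+W_1^2)]$.

For $b>m_L$ let $(\mathsf w_\tau)$ be a Ruelle cascade with parameters $m_l/b$. Attach
independent centred Gaussian fields $\mathbf z_1,\dots,\mathbf z_N$ and $\mathsf y$ to
its leaves. For two leaves that branch at level $l$, the covariance of
$\mathbf z_i=(z_i^1,z_i^2)$ is $\Sigma(r_l)$. That of $\mathsf y$ is
$2\vartheta_\xi(r_l)+2\vartheta_\eta(c(r_l))$, where
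$\vartheta_\xi(q)=q\xi'(q)-\xi(q)$. Compare the two fields
\[
 \sqrt h\,(G_I+G'_{I'}+\mathsf y(\tau))\qquad\text{and}\qquad
 \sum_{i\in I}z_i^1(\tau)+\sum_{i\in I'}z_i^2(\tau),\qquad q(I,I')=u .
\]
They have equal variances. All overlaps lie in $[0,1]$, where $\xi$ and $\eta$ are
convex, so the first field has the larger covariances. By Gaussian interpolation it
has the smaller value of $b^{-1}\E\log\sum\mathsf w_\tau e^{b(\cdot)}$. The second field
is at most
$\sum_i\Psi_\ell(\lambda+z_i^1,\lambda+z_i^2)-h(2\lambda+\ell u)$. The cascade
identity $b^{-1}\E\log\sum_\tau\mathsf w_\tau e^{bV_\tau}=\mathcal R[V]$ (Panchenko,
2013, Theorem~2.9) now gives \eqref{gt} with an error $N\log4/(bh)$. Let
$b\to\infty$.

There are at most $h+1$ overlaps. By Gaussian concentration, for any set $\mathcal O$
of them,
\begin{equation}\label{union}
 h^{-1/2}\E\max_{q(I,I')\in\mathcal O}(G_I+G'_{I'})
 \le\max_{u\in\mathcal O}\mathcal E_n(u)+o(1).
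\end{equation}
For $\eta=0$, $\ell=0$ and $\tilde m=m$, the right side of \eqref{gt} tends to $2\sP$.
This proves the upper bound in \eqref{gs}.

\medskip\noindent\emph{Lower bound.}
We use the Parisi formula in the following form (Chen and Mourrat, 2025,
Theorem~1.1, with scalar spins; see also Mourrat and Panchenko, 2020). Let $\chi$ be a
polynomial with non-negative coefficients and $\chi(0)=0$. Let $\mathcal H$ be centred
Gaussian on $\{0,1\}^N$ with covariance $N\chi(\sigma\cdot\sigma'/N)$. Then
\begin{equation}\label{pf}
\begin{split}
 \mathsf f(\mu)&:=\lim\frac1N\E\log\sum_\sigma
 e^{\mathcal H(\sigma)-\frac12\Var\mathcal H(\sigma)+\mu|\sigma|}\\
 &=\inf_\varrho\Big\{\mathcal R_\varrho\big[\log(1+e^{\mu+B_{\bar s}-\bar s/2})\big]
 +\frac12\int\chi^*d\varrho\Big\}.
\end{split}
\end{equation}
Here $|\sigma|=\sum\sigma_i$ and $\chi^*(s)=\sup_{r\ge0}(rs-\chi(r))$. The infimum is
over finitely supported probability measures on $[0,\infty)$, and $\bar s$ is any
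upper bound of the support. The recursion $\mathcal R_\varrho$ is the one above, for a
standard Brownian motion $B$ and the step function $\varrho[0,s]$.

Suppose first that $\xi$ is a polynomial, and take $\chi(r)=b^2\alpha\xi(r/\alpha)$. On
$\{|\sigma|=h\}$ the covariance of $\mathcal H$ is that of $b\sqrt h\,G$ up to $o(N)$. By
the cascade identity, each term of the infimum has second derivative in $\mu$ at most
$1/4$. So the convex function $\mathsf f$ is $C^1$. Since $\mathsf f(\mu)-\mu_+$ is
bounded, we can choose $\mu$ with $\mathsf f'(\mu)=\alpha$.

Comparison with $\mathsf f(\mu\pm\delta)$ shows that the configurations with
$||\sigma|-h|>\epsilon N$ do not contribute to \eqref{pf}. Every other configuration is
within Hamming distance $\epsilon N$ of $\{|\sigma|=h\}$. By the Gaussian maximal
inequality, moving it there changes the expected maximum by at most
$C\sqrt\epsilon N$. Hence
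\begin{equation}\label{low}
 \mathsf f(\mu)\le\log2+\mu\alpha-\tfrac12b^2\alpha\xi(1)
 +b\alpha\liminf h^{-1/2}\E\max G .
\end{equation}

Now fix $\varrho$. Identify the Brownian motion in \eqref{pf} at time $b^2\xi'(q)$ with
$bW_q$. Take $\bar s=b^2\xi'(\bar q)$ with $\bar q\ge1$, and put
$\bar\varrho(q)=\varrho[0,b^2\xi'(q)]$. Then
$\int\chi^*d\varrho=b^2\alpha\int_0^{\bar q}(1-\bar\varrho)q\xi''$. In the control
representation of $\mathcal R_\varrho$ use $\log(1+e^x)\ge x1_{A^*}$, and use the control
$\rP(A^*\mid\cF_q)$ from time $b^2\xi'(0)$ on. By \eqref{opt}, the term in braces in
\eqref{pf} is at least
\[
 \mu\alpha+b\alpha\sP-\frac{b^2\alpha}2\xi(1)+\frac{b^2\alpha}2
 \Big\{\int_0^1\bar\varrho\,\xi''(\Gamma-q)+\int_1^{\bar q}(1-\bar\varrho)(q-1)\xi''\Big\}.
\]
Both integrals are non-negative, the first because $\Upsilon\ge0$. Comparing with
\eqref{low} and letting $b\to\infty$ gives the lower bound.

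For general $\xi$, let $\xi^{[j]}$ be its Taylor polynomials. By Jensen's inequality,
dropping an independent centred part of $G$ lowers $\E\max G$. The minimisers for
$\xi^{[j]}$ satisfy \eqref{apriori} uniformly for large $j$, and
$(\xi^{[j]})''\to\xi''$ uniformly. Inserting them in \eqref{lag} for $\xi$ gives
$\sP(\xi,\alpha)\le\liminf\sP(\xi^{[j]},\alpha)$. This proves \eqref{gs}, and
Theorem~\ref{thm1} follows from Theorem~\ref{comp}. \qed

\section{Proof of Theorem~\ref{thm2}}\label{sec:clt}

There are three steps. We first show that nearly optimal subsets for $\bY$ and
$\bY^t$ have a non-random overlap $u_t$. We then replace the maximum by a smooth
maximum, with an error $o(1)$. Finally, \eqref{covid} yields a Stein equation whose
kernel is determined by $u_t$. Write $M(\bY)=\max_IF_I(\bY)$.

\subsection{Convergence of the overlap}

\begin{thm}\label{gchaos}
Let $\eta$ and $\xi-\eta$ have non-negative coefficients, with $\eta\ne\xi$. The
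equation $u=\varphi(\eta'(u))$ has a unique root $u_*$ in $[0,q_0]$. This root is
simple and $u_*<q_0$. If $u_n\to u\ne u_*$, then $\limsup\mathcal E_n(u_n)<2\sP$.
\end{thm}

\begin{proof}
We have $\eta'(q_0)<\xi'(q_0)$. So the convex function $\varphi(\eta'(u))-u$ is
positive at $0$ and negative at $q_0$. This gives the claims on $u_*$.

\emph{Case 1: $u\le q_0$, or $\eta$ is linear.} For large $n$ we have
$\eta'(u_n)\le\xi'(q_0)$, so \eqref{gt} applies with $c\equiv u_n$ and $\tilde m=m$. Its
right side is continuous in $u_n$; call the limit $\mathcal B(\ell)$. After $q_0$ the
increments of $W^1$ and $W^2$ are independent, and
\[
 \mathcal V=\sup\big\{\mathcal J^1(v^1,A_1)+\mathcal J^2(v^2,A_2)+\ell\,\rP(A_1\cap A_2)\big\},
\]
where $\mathcal J^i$ is \eqref{verif} for $W^i$. Thus $\mathcal B(0)=2\sP$. As
$\ell\to0$, nearly optimal events converge to $A_1^*,A_2^*$ by \eqref{stab}. Given
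$\cF_{q_0}$ these two events are independent, with probabilities $\phi'(W^i_{q_0})$.
Hence $\mathcal B'(0)=\varphi(\eta'(u))-u\ne0$, and $\mathcal B(\ell)<2\sP$ for some
$\ell$.

\emph{Case 2: $u>q_0$ and $\eta$ is not linear.} Define $c$ by
\[
 \eta'(c(q))=\min\{\eta'(q_0)+\xi'(q)-\xi'(q_0),\ \eta'(u_n)\}.
\]
Since $\eta''\le\xi''$, this path reaches $u_n$ at some time $s_n\le1$, and $c(q)\ge q$
on $[q_0,s_n]$. Also $\liminf s_n>q_0$. The increments of $W^1$ and $W^2$ are equal
before $s_n$ and independent afterwards. Take $\ell=0$. Take $\tilde m=m/2$ before $s_n$
and $\tilde m=m$ afterwards, a halving that goes back to Talagrand (2006). The
integral in \eqref{gt} is then at least $\int mq\xi''$.

Before $s_n$, the drift and the cost in $\mathcal V$ depend only on the average of the two
controls. So $\mathcal V$ is the supremum of $\mathcal J^1+\mathcal J^2$ under the
restriction $v^1=v^2$ on $[q_0,s_n]$. On that interval the two controlled processes
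differ by the constant $\Delta=W^2_{q_0}-W^1_{q_0}$, which is non-zero a.s. By
\eqref{verif}, for a fixed $s\in(q_0,\liminf s_n)$ and large $n$,
\[
 \mathcal V\le2\E\Phi(0,Z_0)-\frac14\E\int_{q_0}^sm\xi''
 \min_{x}\big\{\Phi_x(q,x+\Delta)-\Phi_x(q,x)\big\}^2dq ,
\]
where $x$ ranges over $\lambda+W^1_q+[0,\int m\xi'']$. The last term does not depend on
$n$. It is non-zero because $m>0$ after $q_0$ and $\Phi_x$ is strictly increasing.
Hence $\limsup\mathcal E_n(u_n)<2\sP$.
\end{proof}

Fix $t<1$ and $\epsilon>0$, and let $u_t$ be the root for $\eta=\xi_t$. Apply
Theorem~\ref{comp} to the centred sums $F_I(\bY)+F_{I'}(\bY^t)$ with
$|q(I,I')-u_t|\ge\epsilon$. Together with \eqref{xit}, \eqref{union},
Theorem~\ref{gchaos} and Theorem~\ref{thm1}, this gives a $\delta>0$ such that, with
probability tending to one,
\begin{equation}\label{chaos}
 \max_{|q(I,I')-u_t|\ge\epsilon}\{F_I(\bY)+F_{I'}(\bY^t)\}
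 \le M(\bY)+M(\bY^t)-\delta\sqrt n .
\end{equation}

\subsection{Smoothing of the maximum}

Lemma~\ref{incr} allows $\theta=o(n)$, but the bound $\sm_\theta-\max\le Cn/\theta$
is small only for $\theta\gg n$. We close this gap by showing that the Gibbs measure has
entropy $o(n)$.

Let $\Ent_\theta(v)$ be the entropy of the Gibbs measure of $v$, which is
non-increasing in $\theta$. The variational formula
$\sm_\theta(v)=\max_\pi\{\pi(v)+\Ent(\pi)/\theta\}$ gives
\[
 \sm_\theta-\max\le\Ent_\theta/\theta,\qquad
 \Ent_{2\theta}\le2\theta(\sm_\theta-\sm_{2\theta})\le\Ent_\theta .
\]
Write $F=(F_I)$. For $\theta=b\sqrt n$, Theorem~\ref{comp} then yields
$\E\Ent_{2\theta}(F)\le\E\Ent_\theta(G)+o(n)$.

Let $\pi$ be the Gibbs measure of $G$ and $p_i=\pi\{I:i\in I\}$. By Gaussian integration
by parts and the convexity of $\xi$,
\[
 C\sqrt n\ge\E\,\pi(G)=\theta\,\E\sum_{I,I'}\pi_I\pi_{I'}\{\xi(1)-\xi(q(I,I'))\}
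 \ge\frac{\theta\xi(1)}h\,\E\sum_ip_i(1-p_i).
\]
By subadditivity, $\Ent_\theta(G)\le2\sum_i\sqrt{p_i(1-p_i)}$, which has mean at most
$Cn/\sqrt b$. Since $b$ is arbitrary, $e_n:=\E\Ent_{n^{3/4}}(F)=o(n)$. From now on we take
$\theta=\max(n^{3/4},\sqrt{ne_n})$. Then
\begin{equation}\label{theta}
 n^{3/4}\le\theta=o(n),\qquad\E|\sm_\theta(F)-M|\le e_n/\theta\to0 .
\end{equation}

\subsection{Asymptotic normality and the variance}\label{sec:stein}

We now restore $F_0$. By symmetry it adds to \eqref{xit} a term that depends on $t$ only.
By Lemma~\ref{basic}, this term converges in $C^1[0,1]$ along a subsequence, and we
absorb its limit in $\xi_t$. Thus $\xi_0=0$ and $\xi_1=\xi$, while $\xi_t'$, $u_t$ and
the Gibbs measures are unchanged. Let
\[
 U=\sm_\theta(F)+F_0-\E\{\sm_\theta(F)+F_0\},
\]
and let $\pi,\pi^t$ be the Gibbs measures at $\bY$ and $\bY^t$. Put
$d_{kI}=\Delta_k(F_I+F_0)$ and $e_{kI}=\Delta_k^t(F_I+F_0)$.

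\medskip\noindent\emph{Step 1: the Stein kernel.}
The increment $\Delta_k^t$ is the difference of two increments based at $\bY^t$, in which
the $k$th entry is replaced by $y_k'$ and by $y_k$. In each of these replacements, and in
$\Delta_k$, the old and new matrices form an exchangeable pair. As in the proof of
Theorem~\ref{comp}, the first inequality of Lemma~\ref{taylor} and Lemma~\ref{incr}
therefore give
\[
 \sum_k\E\{\Delta_kU-\pi(d_k)\}^2+\sum_k\E\{\Delta^t_kU-\pi^t(e_k)\}^2\to0 .
\]
They also give $\sum_k\E(\Delta_kU)^2=\sum_k\E(\Delta_k^tU)^2\le C$. By
Lemma~\ref{incr}, \eqref{covid} and \eqref{xit}, in $L^1$,
\[
 \frac12\sum_k\Delta_kU\,\Delta_k^tU
 =\sum_{I,I'}\pi_I\pi^t_{I'}\,\frac12\sum_kd_{kI}e_{kI'}+o(1)
 =\sum_{I,I'}\pi_I\pi^t_{I'}\,(\partial_t\xi_t)(q(I,I'))+o(1).
\]
On the event \eqref{chaos}, the pairs with $|q-u_t|\ge\epsilon$ have total weight at most
$4^Ne^{-\theta\delta\sqrt n}$, which tends to zero. Hence, for each $t<1$,
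\begin{equation}\label{kernel}
 \frac12\sum_k\Delta_kU\,\Delta_k^tU\longrightarrow(\partial_t\xi_t)(u_t)
 \quad\text{in }L^1 .
\end{equation}

\noindent\emph{Step 2: normality.}
By \eqref{tame} and \eqref{trunc}, $\max_k|\Delta_kU|\le Cn^{-5/18}$. So
$\Delta_ke^{isU}=\{ise^{isU}+o(1)\}\Delta_kU$, uniformly in $k$ and in bounded $s$.
Integrating \eqref{covid}, and using \eqref{kernel} with dominated convergence, we get
\[
 \E[Ue^{isU}]=is\tilde\nu\,\E e^{isU}+o(1),\qquad
 \tilde\nu=\int_0^1(\partial_t\xi_t)(u_t)\,dt .
\]
Solving this differential equation gives $\E e^{isU}\to e^{-\tilde\nu s^2/2}$. By
\eqref{theta}, $M+F_0$ minus its mean has the same limit. The mean may then be replaced
by a median.

\medskip\noindent\emph{Step 3: the variance.}
The root $u_t$ is simple, so it is $C^1$ in $t<1$. Put $s_t=\xi_t'(u_t)$. Since
$\psi'(s_t)=u_t$,
\[
 \frac d{dt}\{\psi(s_t)+\xi_t(u_t)-u_ts_t\}=(\partial_t\xi_t)(u_t).
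\]
The expression in braces vanishes at $t=0$. By \eqref{fix}, $u_t\to q_0$ as $t\to1$. So
$\tilde\nu$ equals \eqref{nu}. For $0<t<1$ we have $\alpha<u_t<q_0$, and
$\partial_t\xi_t$ is strictly increasing in $q$ by \eqref{xit}. Integration over $t$ gives
$\xi(\alpha)<\nu<\xi(q_0)$. Theorem~\ref{thm2} is proved. \qed

\medskip\noindent\emph{Proof of Propositions~\ref{prop1} and \ref{prop2}.}
In Proposition~\ref{prop1},
$\log\det\widehat{\boldsymbol\Sigma}-\log\det\boldsymbol\Sigma
=-\max_J\tr\log\widehat\bS_J^{-1}$, and $\xi$ is given by \eqref{covdet}. For a fixed set,
\[
 \log\det\bS_{J_0}=(p-h)\log(1-p/h)-p+O_P(1)
\]
(Bai and Silverstein, 2004; Pan and Zhou, 2008). By interlacing and Lemma~\ref{cut},
centring changes this by $O_P(1)$. It remains to apply the two theorems.

In Proposition~\ref{prop2} the units are the rows. By the Bai--Yin theorem (Bai and
Silverstein, 2010, Chapter~5) and interlacing, all the principal submatrices involved
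have their spectra in a fixed interval $[c,C]\subset(0,\infty)$, with probability tending
to one. Cutting off the logarithm as in Lemma~\ref{cut} gives admissible families. In
case 1, let $I$ be the set of zero diagonal entries of $\bT$. By Jacobi's identity the
statistic is $\log\det\bS_{II}-\log\det\bS$. In both cases \eqref{covdet} gives the stated
$\xi$, whose coefficient of $q^2$ is positive. \qed

\subsection{Some lemmas}\label{sec:lem}

\begin{lem}\label{basic}
Let $F$ be tame, with Hoeffding components $F_{[S]}$ indexed by sets $S$ of entries.
\begin{enumerate}
\item[(a)] $\sum_k|\partial_k^2F(Y)-\partial_k^2F(Y^*)|^2\le K^2n\|Y-Y^*\|_F^2$ for all
$Y,Y^*$.
\item[(b)] $\sum_S|S|^2\,\E F_{[S]}^2\le CK^2$.
\item[(c)] If $F$ vanishes on an open set of probability tending to one, then
$\Var F\to0$. If $\Pi$ is an orthogonal projection of rank at least $n-K$, then
$\Var\{F(\bY\Pi)-F(\bY)\}\to0$.
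\item[(d)] The gradient of a regular function is a sum $\mathsf u(\bY)+\mathsf v(\bY)$ with
$\E\sum_k\mathsf u_k^4\le C$ and $\E\sum_k\mathsf v_k^2\le C$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Split the positions into $n$ classes, each meeting every row and column at most once.
With independent signs $\epsilon_k$ and sums over one class,
\[
 \sum c_kD^3F[E_k,A,E_k]=\E D^3F\Big[\sum c_k\epsilon_kE_k,\,A,\,\sum\epsilon_kE_k\Big]
 \le K\|c\|_2\|A\|_F .
\]
Integrate along the segment from $Y^*$ to $Y$, use duality, and add the classes.

(b) Let $\Var_k$ be the variance in the $k$th entry. For a $C^3$ function $\Psi$,
\begin{equation}\label{poinc}
 \E\Var_k\Psi\le C\{n^{-1}\E(\partial_k\Psi)^2+n^{-2}\E(\partial_k^2\Psi)^2
 +n^{-3}\sup|\partial_k^3\Psi|^2\}.
\end{equation}
To see this, expand $\Psi$ about a value $y_k=y_0$. Then average $y_0$ over the law of $y_k$
given $|y_k|\le2/\sqrt n$, an event of probability at least $3/4$. Summing \eqref{poinc}
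for $\Psi=F$ bounds $\sum|S|\E F_{[S]}^2$. For $\Psi=F(\cdot+\delta E_l)-F$, the sum over
$k\ne l$ is at most $CK^2\delta^2/n$, by \eqref{tame} and (a). Taking $\delta=y_l'-y_l$ and
summing over $l$ bounds $\sum|S|(|S|-1)\E F_{[S]}^2$.

(c) The first claim follows from \eqref{poinc}. For $\Psi=F(\bY\Pi)-F(\bY)$ put
$\omega=1+\|\bY(\bI-\Pi)\|_F^2$, so that $\E\omega\le C$. By \eqref{tame},
$\|\nabla\Psi\|_F^2\le C\omega$. By (a) and $\sum_k\|E_k(\bI-\Pi)\|_F^2\le Kp$, we have
$\sum_k(\partial_k^2\Psi)^2\le Cn\omega$. Apply \eqref{poinc}.

(d) For a term $F(\bY\Pi)$ take $\mathsf u=\nabla F(\bY)$ and $\mathsf v=\nabla\Psi$, with
$\Psi$ as in (c). Regard $\mathsf u_k$ as a function of the column $\mathbf y$ containing
$k$, the other columns being fixed. It is odd, bounded and Lipschitz, and its second and
third partial derivatives are bounded. Replacing the entries of $\mathbf y$ one by one by
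their negatives, which have the same first two moments, gives
$|\E\mathsf u_k|\le Cn^{-1/2}$. So $\E\mathsf u_k^2\le C/n$ by \eqref{poinc}. Applied to
$\mathsf u_k^2$, \eqref{poinc} gives
$\Var\mathsf u_k^2\le C(n^{-1}\E\mathsf u_k^2+n^{-2})$. Hence
$\E\mathsf u_k^4\le Cn^{-2}$.
\end{proof}

The next lemma is the coupling inequality of Marton (1996), applied conditionally on a
selection.

\begin{lem}\label{marton}
Let $\zeta=(\zeta_k)$ have independent entries, and let $\hat a=\hat a(\zeta)$ take at most
$e^L$ values. There is a copy $\zeta^*$ of $\zeta$, independent of $\hat a$, with the
following property. For $\mathcal D=\{k:\zeta_k\ne\zeta_k^*\}$,
\[
 \E\sum_{k\in\mathcal D}\mathsf g_k\le\Big(2L\sum_k\E\mathsf g_k^2\Big)^{1/2}
\]
whenever the $\mathsf g_k\ge0$ are all functions of $(\hat a,\zeta)$, or all functions of
$(\hat a,\zeta^*)$.
\end{lem}

\begin{proof}
Let $r_k$ be the density of $\zeta_k$ given $\hat a$ and $(\zeta_l)_{l<k}$, with respect to
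its unconditional law. Given $\hat a$, generate the pairs $(\zeta_k,\zeta_k^*)$ successively
by maximal coupling of these two laws. Then $\zeta^*$ has the product law whatever
$\hat a$ is, and
\[
 \rP(k\in\mathcal D\mid\hat a,\zeta)=(1-1/r_k(\zeta_k))_+,\qquad
 \rP(k\in\mathcal D\mid\hat a,\zeta^*)=\E[(1-r_k(\zeta_k^*))_+\mid\hat a,\zeta^*].
\]
Both $(r-1)_+^2/r$ and $(1-r)_+^2$ are at most $2(r\log r-r+1)$. By the chain rule for
relative entropy, the mean squares of either family of probabilities sum to at most twice
the entropy of $\hat a$, hence to at most $2L$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lem}\label{incr}
Assume \eqref{trunc}. Let $\zeta=(\bY^{(1)},\dots,\bY^{(6)})$ have i.i.d.\ entries in
$\R^6$, each matrix having the law of $\bY$. For fixed $i,j$ put
$\delta_k=y^{(j)}_k-y_k^{(i)}$ and
$d_k(F)=F(\bY^{(i)}+\delta_kE_k)-F(\bY^{(i)})$. Define $\tilde d$ in the same way from any
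other pair of indices. Let the maxima below run over at most $e^{Cn}$ regular functions,
and let $\theta=o(n)$. Then $\E\max_F\|d(F)\|_2^2\le C$, and, uniformly in the joint law of
the six matrices,
\[
 \E\max_{F,F'}\big|\langle d(F),\tilde d(F')\rangle-\E\langle d(F),\tilde d(F')\rangle\big|\to0,
 \qquad\E\max_F\sum_kg_\theta(d_k(F))\to0 .
\]
\end{lem}

\begin{proof}
We have $\delta_k^2\le Cn^{-5/9}$ and $\sum_k\E|\delta_k|^r\le Cn^{2-r/2}$ for $r\le8$. For a
fixed $F$, Lemma~\ref{basic}(d) gives
$d_k=\delta_k\mathsf u_k+\delta_k\mathsf v_k+O(\delta_k^2)$, so $\E\|d\|_2^2\le C$. We also
have $g_\theta(x+x')\le8\{g_\theta(x)+g_\theta(x')\}$ and
$g_\theta(x)\le\min(x^2,\theta^{2/3}|x|^{8/3})$. H\"older's inequality then gives
\begin{equation}\label{fixedF}
 \E\sum_kg_\theta(d_k)\le C(\theta/n)^{2/3}+Cn^{-5/9}.
\end{equation}

Now let $F$ be selected from the family by a function $\hat a(\zeta)$ with at most $e^{Cn}$
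values. Take $\zeta^*$ from Lemma~\ref{marton}, and mark by a star the quantities computed
from $\zeta^*$ with the same $F$. We claim that
\begin{equation}\label{close}
 \E\|d-d^*\|_2^2\to0 .
\end{equation}
Write $d_k=\delta_k\partial_kF+\frac12\delta_k^2\partial_k^2F+O(|\delta_k|^3)$. The
remainders contribute $O(1/n)$. Lemma~\ref{marton} gives
\[
 \E\|\bY^{(i)}-\bY^{(i)*}\|_F^2\le C\sqrt n,\quad
 \E\sum_{k\in\mathcal D}(\partial_kF^*)^2\le C\sqrt n,\quad
 \E\sum_{k\in\mathcal D}(\delta_k^4+\delta_k^{*4})\le\frac C{\sqrt n},
\]
where the second bound uses Lemma~\ref{basic}(d) and the independence of $\hat a$ and
$\zeta^*$. The first-order terms differ by
\[
 \delta_k(\partial_kF-\partial_kF^*)+(\delta_k-\delta_k^*)\partial_kF^* ,
\]
and so contribute at most $Cn^{-5/9}\sqrt n$ to \eqref{close}. For the second-order terms,
the part $(\delta_k^2-\delta_k^{*2})\partial_k^2F^*$ is controlled by the third bound. By the
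Cauchy--Schwarz inequality, the boundedness of $\partial_k^2F$ and Lemma~\ref{basic}(a), the
other part satisfies
\[
 \E\sum_k\delta_k^4(\partial_k^2F-\partial_k^2F^*)^2\le C(n^{-2})^{1/2}(n^{3/2})^{1/2}\to0 .
\]
This proves \eqref{close}.

For each assertion of the lemma, let $\hat a$ be the maximiser. For the inner products, let
it also record the sign of the deviation. By \eqref{close} we may replace $d,\tilde d$ by
$d^*,\tilde d^*$. As $\zeta^*$ is independent of $\hat a$, the signed deviation then has mean
zero, and the other two assertions reduce to the bounds for fixed $F$.
\end{proof}

\begin{lem}\label{taylor}
Let $\pi,\pi'$ be the Gibbs measures of $v$ and $v+d$, and $\bar\pi=\pi+\pi'$. For every
vector $e$,
\begin{align*}
 |\sm_\theta(v+d)-\sm_\theta(v)-\pi(d)|^2&\le C\,\bar\pi(g_\theta(d)),\\
 |\pi'(e)-\pi(e)-\theta\Cov_\pi(d,e)|&\le C\theta\,\bar\pi(g_\theta(d)+g_\theta(e)).
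\end{align*}
\end{lem}

\begin{proof}
By scaling take $\theta=1$. Let $c=\sm_1(v+d)-\sm_1(v)$ and $\mathsf l(x)=\min(|x|,x^2)$. We
have $\pi_a'=\pi_ae^{d_a-c}$ and $|e^x-1-x|\le(1+e^x)\mathsf l(x)$. Hence
\[
 |\pi_a'-\pi_a-\pi_a(d_a-c)|\le\bar\pi_a\,\mathsf l(d_a-c)
 \le4\bar\pi_a\{\mathsf l(d_a)+\mathsf l(c)\}.
\]
Now $\pi(d)\le c\le\pi'(d)$, and $\mathsf l$ is within a factor $2$ of a convex function. So
$\mathsf l(c)\le2\bar\pi(\mathsf l(d))$. Summing over $a$ gives
$|c-\pi(d)|\le C\bar\pi(\mathsf l(d))$, which implies the first inequality. For the second,
multiply by $|e_a|$, sum, and use $|x|\,\mathsf l(x')\le g_1(x)+g_1(x')$.
\end{proof}

\begin{lem}\label{cut}
Under Assumptions 1$^*$, 2 and 3, with probability tending to one, all $\bS_J$ and
$\widehat\bS_J$ with $|J|=h$ have their spectra in a fixed interval $(c,C)$ with $c>0$. On
this event $(L_J(f))$ coincides with an admissible family, for either choice of covariance
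matrix.
\end{lem}

\begin{proof}
We may assume $\|\bY\|\le3$ (Bai and Silverstein, 2010, Chapter~5). Suppose
$\lambda_{\min}(\widehat\bS_J)\le\delta^2$. Then
$\sum_{j\in J}(v'\bx_j-\mu)^2\le C\delta^2h$ for some point $(v,\mu)$ of a fixed
$\delta$-net of the product of the unit sphere and a bounded interval. The density of
$v'\bx_j$ is bounded uniformly in $v$ (Rudelson and Vershynin, 2015). So this happens for
some $J$ with probability at most $2^n(C/\delta)^{p+1}(C\delta)^h$, which tends to zero for
small $\delta$.

Consider matrix-valued maps that are bounded in norm and whose derivatives of order
$r\le4$ satisfy the Schatten norm bounds
\[
 \|D^r\Psi[A_1,\dots,A_r]\|_s\le C\prod_i\|A_i\|_{s_i}
 \qquad\text{whenever }1/s=\sum_i1/s_i\le1 .
\]
By H\"older's inequality, this class is closed under sums, products and compositions, and
the traces of its members are tame. It contains the map $A\mapsto\mathsf g(A)$ on symmetric
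matrices for $\mathsf g\in C_c^5$. This follows from Fourier inversion and Duhamel's
formula, with a constant $\int(1+|s|)^4|\hat{\mathsf g}(s)|ds\le C\|\mathsf g\|_{C^5}$. It also
contains $\bY\mapsto\mathsf g(\bS_J)$, which is a block of the function
$x\mapsto\mathsf g(nx^2/h)$ applied to the symmetric dilation of the selected columns.

Choose $\mathsf g\in C_c^\infty$ equal to $x^{-1/2}$ on $[c,C]$. Cut off $f$ outside a compact
set containing the possible eigenvalues of $\bS_J^{-1}\bT$. Then
$F_J=\tr f(\mathsf g(\bS_J)\bT\mathsf g(\bS_J))$ is tame, even in each column, and a symmetric
function of the columns in $J$. For $\widehat\bS_J$ use $F_J(\bY\Pi_J)$, with
$\Pi_J=\bI-h^{-1}1_J1_J'$.
\end{proof}

In the last lemma, covariances refer to the cut-off statistics and to the original,
untruncated entries. By Lemma~\ref{basic}(c), their limits depend neither on the cut-off nor
on the centring of $\bS_J$.

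\begin{lem}\label{cov}
Under Assumption 1, if $p/n\to y>0$ and $p/|J_i|\le1-c$, then uniformly in the sets of
variables $I_1,I_2$,
\begin{equation}\label{covdet}
 \Cov\big(\log\det(\bS_{J_1})_{I_1I_1},\log\det(\bS_{J_2})_{I_2I_2}\big)
 =\kappa\Big(\frac{|I_1\cap I_2||J_1\cap J_2|}{|J_1||J_2|}\Big)+o(1).
\end{equation}
The family of Lemma~\ref{cut} has covariance function $\xi_f$.
\end{lem}

\begin{proof}
We use the martingale method of Bai and Silverstein (2004) and Zheng, Bai and Yao (2013).
Let $h_i=|J_i|$, $A_i\succeq\epsilon\bI$ and $\Lambda_i=\log\det(\bS_{J_i}+A_i)$. Let
$b_i\in[1-p/h_i,1]$ solve $b+h_i^{-1}\tr b(b+A_i)^{-1}=1$; the left side has slope at least
one. Put $R_i=(b_i+A_i)^{-1}$, $B_i=b_iR_i$ and $r=|J_1\cap J_2|$. We first show that,
uniformly in $A_i\succeq\epsilon\bI$,
\begin{equation}\label{covA}
 \Cov(\Lambda_1,\Lambda_2)=-2\log\Big(1-\frac{r\tr B_1B_2}{h_1h_2}\Big)
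 +\frac{\beta r}{h_1h_2}\sum_s(B_1)_{ss}(B_2)_{ss}+o(1).
\end{equation}

Number the common observations $1,\dots,r$. Let $Q_i=(\bS_{J_i}+A_i)^{-1}$, and let $Q_{ij}$
be the same matrix without $\bx_j$. For a bounded $D$ independent of $\bx_j$, the variable
$\bx_j'D\bx_j-\tr D$ is $O(\sqrt n)$ in $L^4$ (Bai and Silverstein, 2010, Lemma~B.26).
Removing one observation changes the trace of a product of resolvents and bounded matrices by
$O(1)$. So such a trace is within $O(\sqrt n)$ of its mean in $L^4$.

With $\bar b=(1+h_1^{-1}\E\tr Q_1)^{-1}$ and $\bar R=(\bar b+A_1)^{-1}$, the resolvent and
Sherman--Morrison identities give
\[
 \tr(Q_1-\bar R)D=\frac1{h_1}\sum_{j\in J_1}\Big\{\bar b\tr Q_1D\bar R
 -\frac{\bx_j'Q_{1j}D\bar R\bx_j}{1+h_1^{-1}\bx_j'Q_{1j}\bx_j}\Big\}.
\]
For bounded non-random $D$ the right side has mean $O(\sqrt n)$. Taking $D=\bI$ gives
$\bar b=b_1+O(n^{-1/2})$. Hence $\tr(\E Q_i-R_i)D=O(\sqrt n)$.

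Next take $D=\breve Q_2$, computed from $\bx_1,\dots,\bx_l$ and independent copies of the other
observations, where $l\le r$. Put $\tau_l=\E\tr Q_1\breve Q_2$. For each $j\le l$, extracting
$\bx_j$ from $\breve Q_2$ produces the additional term
$\tau_l\tr(B_1B_2)/(h_1h_2)+O(n^{-1/2})$. Therefore
\[
 \tau_l=\tr R_1R_2+\frac{l\tr B_1B_2}{h_1h_2}\,\tau_l+O(\sqrt n),
\]
and the coefficient of $\tau_l$ on the right is at most $1-c$.

Let $\E_l$ denote conditioning on $\bx_1,\dots,\bx_l$. The $l$th martingale difference of
$\Lambda_i$ vanishes unless $l\in J_i$, and then equals
\[
 (\E_l-\E_{l-1})\log(1+h_i^{-1}\bx_l'Q_{il}\bx_l)
 =\frac{b_i}{h_i}\E_l(\bx_l'Q_{il}\bx_l-\tr Q_{il})+O_{L^2}(n^{-1}).
\]
The Efron--Stein inequality gives $\Var(Q_i)_{ss}\le C/n$. The formula for the covariance of
two quadratic forms thus yields
\[
 \Cov(\Lambda_1,\Lambda_2)=\frac{b_1b_2}{h_1h_2}\sum_{l\le r}
 \Big\{2\tau_l+\beta\sum_s(R_1)_{ss}(R_2)_{ss}\Big\}+o(1).
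\]
This is a Riemann sum for \eqref{covA}.

We now remove $\epsilon$. The function $\Lambda_i$ is tame. Indeed, it is the
log-determinant of $\left(\begin{smallmatrix}A_i&X\\-X'&\bI\end{smallmatrix}\right)$, where
$XX'=\bS_{J_i}$; this matrix is affine in $\bY$ and has a bounded inverse. By
Lemma~\ref{basic}(c), $\Lambda_i$ may be replaced by its cut-off version when $\|A_i\|$ is
bounded. Adding $\epsilon\bI$ to $A_i\succeq0$ changes the cut-off version by a tame function
with constant $O(\epsilon)$. It changes the right side of \eqref{covA} by $O(\epsilon)$. So
\eqref{covA} holds for all bounded $A_i\succeq0$.

To get \eqref{covdet}, take $A_i$ diagonal, equal to $\epsilon$ on $I_i$ and to $s$ elsewhere.
Let $s\to\infty$ for fixed $n$, and then remove $\epsilon$ in the same way. The matrix $B_i$
becomes the coordinate projection on $I_i$.

Finally take $A_i=-\bT/z_i$ with $z_i<0$, and let $q(J_1,J_2)\to q$. Then
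$z_ib_i\to\omega(z_i)$, and \eqref{covA} tends to $\kappa(q\,a(z_1,z_2))$. For large $|z|$,
\[
 \log\det(\bS_J-\bT/z)-\log\det\bS_J=-\sum_{j\ge1}\frac{\tr(\bS_J^{-1}\bT)^j}{jz^j}.
\]
The covariances of the cut-off series are analytic and uniformly bounded in
$(1/z_1,1/z_2)$ near the origin. By Vitali's theorem their coefficients converge, which gives
\eqref{xi} for polynomials. By Lemma~\ref{basic}(b) and the proof of Lemma~\ref{cut}, the
covariance is continuous in $f\in C^5$, uniformly in $n$. The general case follows.
\end{proof}

\end{document}
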